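# Model Free Variable Selection under Arbitrary Collinearity and Its Computational Cost

Claude

*Autonomous unpublished manuscript*

**Summary.** Inverse regression selects variables without a model, but its high-dimensional guarantees restrict the collinearity of the predictors, and exhaustive search for $s$ relevant predictors among $p$ examines about $p^s$ subsets. We show that the cost of selection is governed by $s-d$, where $d$ is the dimension of the central subspace. Assume that the inverse regression matrix spans this subspace and that the data are sub-Gaussian, which allows normal predictors with any nonsingular covariance. Fix $s$, $d$ and the number of slices. A new shrinkage procedure then takes $O(np^{s-d+1}\log n)$ operations and finds the correct subset from a sample of the optimal order $(\log p)/\Delta$, where $\Delta$ is the loss of fit of the best wrong subset. The constant depends on the angles between the rows of the inverse regression matrix, but not otherwise on the covariance. When suitable identification margins are fixed, the exponent of $p$ can be lowered to any number above $\lceil(s-d+1)/2\rceil$. Under the $k$-SUM hypothesis, no exponent below this value works for all margins. For categorical predictors with any joint distribution, nearly linear time suffices if the configurations of the relevant predictors have linearly independent slice probabilities.

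*Keywords:* Best subset selection; Collinearity; Computational lower bound; Inverse regression estimation; Sufficient dimension reduction; Variable selection

## 1. Introduction

Sufficient dimension reduction describes the regression of a response $Y$ on a predictor $X\in\mathbb R^p$ through the *central subspace* $\mathcal S_{Y|X}$. This is the smallest subspace onto which $X$ can be projected with no loss of information about $Y$. Model free variable selection (Li, Cook, and Nachtsheim, 2005) seeks the smallest set $\mathcal A$ of coordinates with the same property. A regression thus has two measures of size, $d=\dim(\mathcal S_{Y|X})$ and $s=|\mathcal A|$, with $d\le s$.

Bondell and Li (2009) showed that both objects can be estimated at once. They multiplied the rows of an inverse regression estimator (Cook and Ni, 2005) by shrinkage factors, and proved selection consistency for fixed $p$. One of their aims was to avoid the expense of a subset search. Their method starts from a fit to all the predictors, and they named the dependence on this fit as a problem for further work. The problem is most serious when the predictors are numerous and strongly collinear.

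Later inverse regression methods allow $p$ to exceed the sample size $n$, under eigenvalue or restricted eigenvalue conditions on the predictor covariance (Jiang and Liu, 2014; Lin, Zhao, and Liu, 2019; Qian, Ding, and Cook, 2019; Tan, Shi, and Yu, 2020). In multivariate regression, convex methods likewise need design conditions (Obozinski, Wainwright, and Jordan, 2011), whereas exhaustive search does not (Bunea, She, and Wegkamp, 2012). For the linear model this difference appears unavoidable. Best subset selection has the optimal sample size, and there are complexity theoretic barriers to matching it in polynomial time (Wainwright, 2009; Zhang, Wainwright, and Jordan, 2014; Gao and Aragam, 2025).

The linear model, however, has $d=1$. Work in signal processing suggests that a larger $d$ helps. Noiseless jointly sparse signals of full rank can be recovered by the MUSIC algorithm (Feng and Bresler, 1996), and for rank $d$ it is enough to enumerate subsets of size $s-d$ (Davies and Eldar, 2012). These are the closest precedents of our upper bounds. Their noisy versions (Lee, Bresler, and Junge, 2012) need a restricted isometry condition and an accurate estimate of the signal subspace from the observed responses. Neither is available here. In particular, the span of the slice indicators stays at a fixed angle from the signal subspace however large $n$ is.

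In this article we work under the spanning assumption of Bondell and Li and a sub-Gaussian tail condition, and obtain three results for fixed $s$, $d$ and number of slices.

1. The optimal order of sample size is attained in $O(np^{s-d+1}\log n)$ operations, with no bound on the collinearity. When $d=s$, the time is nearly linear in the size of the data.
2. When identification margins are fixed, the computational exponent is at most $\lceil(s-d+1)/2\rceil$. Under the $k$-SUM hypothesis, this is its exact value in the limit of small margins.
3. For categorical predictors, both standing assumptions can be replaced by a rank condition on $Y|X_{\mathcal A}$. Selection then takes nearly linear time for every distribution of $X$. With enough slices, this covers linear models with normal errors and almost every coefficient vector.

Section 2 gives the setting. Section 3 presents the procedure and its properties, and Section 4 treats the computational exponent and the lower bounds. Section 5 is a discussion, and the Appendix contains the proofs.

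## 2. Inverse Regression and Variable Selection

### 2.1. The inverse regression matrix

Let $F=F(Y)\in\mathbb R^h$ be a known vector of functions of the response. Suppose that $p\ge2$ and that $\Sigma=\mathrm{Var}(X)$ is nonsingular, and put
$$\theta=\Sigma^{-1}\mathrm{Cov}(X,F)\in\mathbb R^{p\times h}.$$
If $J_1,\dots,J_h$ are slice indicators, then $F=(J_1,\dots,J_h)^{\mathsf T}$ gives sliced inverse regression (SIR; Li, 1991), and $F=Y(J_1,\dots,J_h)^{\mathsf T}$ gives the covariance estimator of Cook and Ni (2006). We write $\theta_a^{\mathsf T}$ for the $a$th *row* of $\theta$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms. Our conditions are as follows.

**(C1)** The matrix $\theta$ has rank $d\ge1$, and its nonzero rows are indexed by a set $\mathcal A$ of size $s$.

**(C2)** For some $\nu\ge1$, every component of $F-\mathrm EF$ has sub-Gaussian norm at most $\nu$, and $v^{\mathsf T}(X-\mathrm EX)$ has sub-Gaussian norm at most $\nu(v^{\mathsf T}\Sigma v)^{1/2}$ for all $v$.

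Bondell and Li assume that $\mathrm{Span}(\theta)=\mathcal S_{Y|X}$, which follows from the usual linearity and coverage conditions. Then $d$ is the structural dimension and $\mathcal A$ is the relevant set (Cook, 2004, Proposition 1). The proofs use this assumption only through (C1). For normal $X$ and SIR, (C2) holds with an absolute constant, whatever the value of $\Sigma$.

### 2.2. The difficulty of selection

The loss of fit from using a subset $T$, and the loss of the best wrong subset, are
$$D(T)=\min_{b:\ b_j=0\text{ for }j\notin T}\|\Sigma^{1/2}(\theta-b)\|_F^2,\qquad \Delta=\min_{|T|\le s,\ T\ne\mathcal A}D(T).$$
Collinearity can make $\Delta$ small, and no method escapes this effect (Theorem 4 (a)). Our aim is to pay no other price for it.

One more quantity is needed. Let $\mathcal D\subseteq\mathcal A$ index $d$ linearly independent rows of $\theta$. For $a\in\mathcal D$, let $\beta_a$ be the distance from $\theta_a$ to the span of the other rows in $\mathcal D$. Define
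$$\gamma=\min_{\mathcal D}\sum_{a\in\mathcal D}\frac{|\theta_a|}{\beta_a}.\tag{1}$$
This finite number depends only on the angles between the rows, and it equals one when $d=1$. The nonzero rows of $\theta$ are the coefficients of the regression of $F$ on $X_{\mathcal A}$, so the irrelevant predictors have no effect on $\gamma$.

The case $d=s$ is common. It holds in the first simulation setting of Bondell and Li, where $s=d=2$. It is also generic for SIR with normal predictors and $h>s$. To see this, mix any law of $Y|X_{\mathcal A}$, with weight $w$, with one that draws the slice from a full rank multinomial logit model in $X_{\mathcal A}$. Some $s\times s$ minor of $\theta$ is a polynomial in $w$ that is nonzero at $w=1$. Hence $d=s$ for all but finitely many $w$.

## 3. Selection by Forward Steps and Shrinkage

### 3.1. The estimator

Given $n\ge2$ independent observations, center the data matrices and divide them by $\sqrt n$. This gives $\mathbf X=(x_1,\dots,x_p)\in\mathbb R^{n\times p}$ and $\mathbf F\in\mathbb R^{n\times h}$. Write $\mathbf F=\Theta+\mathbf E$ with $\Theta=\mathbf X\theta$. Let $V_T$ be the span of $\{x_j:j\in T\}$, let $P_T$ be the projection onto it, and set $\mathrm{RSS}(T)=\|(I-P_T)\mathbf F\|_F^2$.

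If $d=s$, then for each relevant predictor some combination of the columns of $\Theta$ is a multiple of that predictor alone. These combinations are unknown, so we approximate all of them at once. Our tool is the approximate barycentric spanner of Awerbuch and Kleinberg (2008). A *spanner* of a finite family of vectors is a basis of their span, chosen from the family, in which every member has coefficients in $[-2,2]$.

*Forward step.* Given a set $B$, let $e_j$ be the unit vector along $(I-P_B)x_j$, for each $x_j\notin V_B$. Add to $B$ the indices of a spanner of the vectors $\mathbf F^{\mathsf T}e_j\in\mathbb R^h$. This adds at most $h$ predictors.

*Shrinkage step at level $\delta>0$.* Given $B$, let $H$ be the singular value decomposition of $P_B\mathbf F$ truncated at rank $d$, and let $\Pi$ project onto the column space of $H$. For every $j=1,\dots,p$, compute the shrinkage factor
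$$\alpha_j=\{x_j^{\mathsf T}(HH^{\mathsf T}+\delta^2I)^{-1}x_j\}^{-1/2},\tag{2}$$
with $\alpha_j=0$ if $x_j=0$. Replace $B$ by the indices of a spanner of the vectors $\alpha_j\Pi x_j$. The new set has at most $d$ elements, and need not meet the old one.

As in Bondell and Li, each predictor receives a single factor. The form of (2) is that of the spectral estimator of Capon (1969).

Put $N=\lceil32h^2\log(20d)\rceil$, $\delta_0=1+\|\mathbf F\|_F$ and $B_0=\emptyset$. For $i=1,\dots,\lceil\log_2n\rceil$, obtain $B_i$ from $B_{i-1}$ by $N$ forward steps followed by one shrinkage step at level $\delta_i=2^{-i}\delta_0$. We call $B_0,B_1,\dots$ the *path*.

To allow $d<s$, we use the enumeration of Davies and Eldar (2012). For each set $K$ of size $s-d$, compute the path of the residual data $(I-P_K)\mathbf X$ and $(I-P_K)\mathbf F$, and record every $K\cup B_i$ as a candidate. The estimator $\hat{\mathcal A}$ is the candidate with the smallest RSS. Let $\tilde\theta$ be the least squares coefficient matrix on $\hat{\mathcal A}$, with all other rows zero.

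### 3.2. Computations

A spanner in dimension $r$ can be found with $O(r^2\log(2r))$ maximizations of a linear function over the family (Awerbuch and Kleinberg, 2008). The factors (2) cost $O(npd)$ operations, because $H$ has rank at most $d$. The total number of arithmetic operations is therefore $np^{s-d+1}\log n$ times a polynomial in $s$ and $h$. No fit to all the predictors is needed, and the procedure does not use $\nu$, $\gamma$ or $\Delta$.

### 3.3. Finite sample properties

**Theorem 1** *Assume (C1) and (C2). Let $m=3s+Nh$, $t\ge1$ and $\Lambda=m\log(ph)+t$. There is an absolute constant $C$ such that, if $n\ge C\nu^4\Lambda$, the following hold with probability at least $1-e^{-t}$.*

*(a) Estimation:*
$$D(\hat{\mathcal A})\le\|\Sigma^{1/2}(\tilde\theta-\theta)\|_F^2\le C\nu^6\gamma^2d^2h^3\,\frac{\Lambda}{n}.\tag{3}$$

*(b) Exact selection: if the right side of (3) is less than $\Delta$, then $\hat{\mathcal A}=\mathcal A$.*

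No eigenvalue of $\Sigma$ or of any of its submatrices appears in (3). For fixed $s,h,\nu$ and $\gamma$, part (a) gives the rate $(\log p)/n$ using at most $s$ predictors, and part (b) requires $n$ of order $(\log p)/\Delta$. Whenever $\Pr(\hat{\mathcal A}=\mathcal A)\to1$, an inverse regression estimator refitted on $\hat{\mathcal A}$ has the same limiting distribution as one that is given $\mathcal A$.

The procedure treats $s$ and $d$ as known. If only upper bounds on $s$ and $s-d$ are available, one can pool the candidates over all admissible pairs and minimize $\mathrm{RSS}(T)+\lambda|T|$. The range of $\lambda$ that gives exact selection is stated after the proof of Theorem 1.

### 3.4. Categorical predictors

The linearity condition is seldom plausible for categorical predictors such as genotypes. In this subsection we drop (C1), (C2) and the nonsingularity of $\Sigma$. Let $X$ have any distribution on $\{0,\dots,q-1\}^p$, and let $Y$ be independent of $X$ given $X_{\mathcal A}$, with $|\mathcal A|=s$. Take $F$ to be the vector of slice indicators. Let $Q$ be the $q^s\times h$ matrix whose row $Q(v)$ lists the slice probabilities given $X_{\mathcal A}=v$. We assume the following.

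**(C3)** For some $\beta>0$ and each $a\in\mathcal A$, there is $c_a$ with $|c_a|\le1$ and $\mathrm E(c_a^{\mathsf T}F|X)=\beta X_a$.

This holds whenever $Q$ has rank $q^s$, with $\beta$ depending only on $Q$. We now measure loss nonparametrically, by
$$D^*(T)=\mathrm E|\mathrm E(F|X)-\mathrm E(F|X_T)|^2.$$

Compute the path with $d=h$, $K=\emptyset$ and uncentered data. For each $B_i$, predict every $X_j$ by its most frequent value within each observed cell of $X_{B_i}$. Group together the predictors that have the same prediction rule, and keep from each group the one with the fewest errors. The candidates are the sets of at most $s$ predictors kept for the same $B_i$. Let $\hat{\mathcal A}$ be the candidate $T$ with the smallest sum of squares of $F$ within the cells of $X_T$.

**Theorem 2** *Assume (C3). There is a constant $C$, depending only on $q,s$ and $h$, such that this procedure takes at most $Cnp\log n$ operations and, for $t\ge1$, with probability at least $1-e^{-t}$,*
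$$D^*(\hat{\mathcal A})\le C(1+\beta^{-2})\frac{\log p+t}{n}.$$
*On this event $\hat{\mathcal A}=\mathcal A$ if the bound is less than $\min\{D^*(T):|T|\le s,\ T\ne\mathcal A\}$.*

As an example, let $Y=\mu(X_{\mathcal A})+\sigma e$, where $e$ is standard normal and independent of $X$, $\sigma>0$, and $\mu$ is one-to-one on the grid. Then $Q$ has rank $q^s$ for any partition of the line into $h\ge q^s$ intervals of positive length. Indeed, a linear relation among the rows gives a combination of $q^s$ normal densities that integrates to zero over each interval, and so has at least $h$ zeros. Up to a positive factor this combination is a sum of $q^s$ distinct real exponentials, which has at most $q^s-1$ zeros unless it is trivial.

A linear $\mu$ is one-to-one on the grid for almost every coefficient vector. Thus, for fixed $s$, slicing the response solves such linear regressions in nearly linear time under every categorical design. In contrast, distribution free learning of a binary function of $s$ coordinates is believed to need time $p^{\Omega(s)}$; see Beretta (2025) for references.

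## 4. The Cost of Selection

We return to (C1) and (C2). Throughout this section $s$, $d$ and $h\ge d$ are fixed, $p\to\infty$, and
$$k=s-d+1.$$
Algorithms may be randomized. They work with words of $O(\log p)$ bits, receive data rounded to that precision, and pay $p$ steps to read an observation.

### 4.1. Halving the exponent

Call a nonzero vector of $\mathrm{Span}(\theta)$ *minimal* if no nonzero vector of this space has a support strictly contained in its support. For $0<\omega\le1$, let $\mathcal M(\omega)$ consist of the regressions satisfying (C1) and (C2) that have the following properties.

* The predictors have unit variances, $\nu\le1/\omega$, $\sum_a|\theta_a|\le1/\omega$ and $\Delta\ge\omega^2$.
* Whenever $c$ is a unit vector in the row space of $\theta$ and $\theta c$ is minimal with support $S$, the linear regression of $(\theta c)^{\mathsf T}X$ on $X_T$ has residual variance at least $\omega^2$ for every $T\ne S$ with $|T|\le|S|$.

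The second property says that each minimal index is identifiable on its own. Suppose, for instance, that the predictors are standardized and normal, that the law of $(X_{\mathcal A},F)$ is fixed, and that the principal submatrices of $\Sigma$ of order $2s$ have eigenvalues bounded below. Then both properties hold for some fixed $\omega$.

**Theorem 3** *For every $\omega$ and every $\xi>0$, there is an algorithm that uses $O(\log p)$ observations, runs in time $O(p^{\lceil k/2\rceil+\xi})$, and returns $\mathcal A$ with probability tending to one uniformly over $\mathcal M(\omega)$.*

### 4.2. Lower bounds

In the $k$-SUM problem one is given $k$ sets of at most $M$ integers in $[-M^{2k},M^{2k}]$, and must decide whether some choice of one integer from each sums to zero. The *$k$-SUM hypothesis* is that, for $k\ge3$ and $\xi>0$, no randomized algorithm does this in time $O(M^{\lceil k/2\rceil-\xi})$; see Abboud and Lewi (2013).

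**Theorem 4** *The following hold already for normal predictors and a multinomial logit response with $d+1$ categories, with $\mathrm{Span}(\theta)=\mathcal S_{Y|X}$ and with $\nu$ and $\gamma$ depending only on $d$.*

*(a) There is $c_0>0$, depending only on $s$ and $d$, with this property. If $p\ge s+15$, $0<\Delta_0\le c_0$ and $n\le c_0\Delta_0^{-1}\log(p-s+1)$, then every selector errs with probability at least $1/2$ on some regression with $\Delta\ge\Delta_0$.*

*(b) Let $k\ge3$ and assume the $k$-SUM hypothesis. For each $\xi>0$ there is $\omega>0$ such that no algorithm running in time $O(p^{\lceil k/2\rceil-\xi})$ returns $\mathcal A$ with probability at least $2/3$ throughout $\mathcal M(\omega)$, however many observations are available.*

Part (a) adapts the equicorrelated construction used for linear models (Gao and Aragam, 2025). It shows that Theorem 1 has the right dependence on $p$ and $\Delta$.

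For part (b), let $e(\omega)$ be the infimum of the exponents of $p$ achievable on $\mathcal M(\omega)$. Under the $k$-SUM hypothesis, Theorems 3 and 4 give
$$\lim_{\omega\downarrow0}e(\omega)=\left\lceil\frac{s-d+1}{2}\right\rceil.\tag{4}$$
For $k\le2$, the lower bound in (4) is simply the cost of reading one observation.

Conditional lower bounds for sparse least squares on worst case inputs were given by Har-Peled, Indyk, and Mahabadi (2018) and by Gupte and Vaikuntanathan (2021). In part (b) the data are independent draws from a correctly specified regression, and the margins do not shrink with $p$. Exhaustive search would therefore succeed with $O(\log p)$ observations.

## 5. Discussion

Under (C1) and (C2), dimension reduction and variable selection pull in opposite directions computationally. The fewer linear combinations are needed to summarize $s$ relevant predictors, the higher is the worst case cost of finding those predictors, given the $k$-SUM hypothesis. Single index models are the hardest case. Regressions that admit no reduction beyond selection are the easiest, and for them collinearity affects the sample size only through $\Delta$.

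The results have limitations. The dependence of (3) on $s$ and $h$ is polynomial but has not been optimized, and we have not studied numerical performance. In Theorem 2, both $C$ and $1/\beta$ can grow very quickly with $s$. The exact exponent (4) concerns fixed margins and the worst subspace of given $s$ and $d$. In the wider setting of Theorem 1, our bounds place the exponent between $\lceil k/2\rceil$ and $k$, and we do not know its value when $d<s$.

## Appendix: Justifications

### Outline of the proofs

Lemma 1 shows that the noise $\mathbf E$, although not small, has a small projection on the span of any few predictors. Lemma 2 compares candidates. Lemma 3 is the main step, and it is deterministic. It shows that the forward steps reduce the approximation error by a factor $20d$, while the shrinkage step returns to $d$ predictors at the cost of a factor $10d$. Each round therefore halves the error, and the working set stays bounded. This bound on its size is what keeps factors of $\log n$ out of (3).

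Theorems 1 and 2 follow from the lemmas. Theorem 3 uses a meet-in-the-middle search, and Theorem 4 uses explicit constructions. The constant $C$ may change from line to line.

### Three lemmas

**Lemma 1** *Assume (C2). Let $m\ge1$ be an integer, $t\ge1$, $\Lambda=m\log(ph)+t$ and $\varepsilon^2=C\nu^6h\Lambda/n$. If $C$ is a large enough absolute constant and $n\ge C\nu^4\Lambda$, then with probability at least $1-e^{-t}$:*

1. *$\frac12v^{\mathsf T}\Sigma v\le|\mathbf Xv|^2\le2v^{\mathsf T}\Sigma v$ for all $v$ with at most $m$ nonzero entries;*
2. *$\|P_T\mathbf E\|_F\le\varepsilon$ for all $|T|\le m$;*
3. *$1+\|\mathbf F\|_F\le n\varepsilon$.*

**Proof of Lemma 1:** Fix $T$ of size $\min(m,p)$ and let $Z=\Sigma_{TT}^{-1/2}(X_T-\mathrm EX_T)$. Let $e$ be a component of $F-\mathrm EF-\theta^{\mathsf T}(X-\mathrm EX)$. It is uncorrelated with $Z$. Its sub-Gaussian norm is at most $C\nu^2$, because the fitted part has no more variance than the corresponding component of $F$. For a unit vector $u$, the variables $(u^{\mathsf T}Z)^2-1$ and $(u^{\mathsf T}Z)e$ are thus centered and sub-exponential, with norms at most $C\nu^2$ and $C\nu^3$.

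Apply Bernstein's and Hoeffding's inequalities on a $1/4$-net of the sphere with at most $9^m$ points (Vershynin, 2018, Chapters 2 and 4), and take a union bound over $T$ and the $h$ components. Put $\zeta=(\Lambda/n)^{1/2}$ and let bars denote sample means. With the stated probability,
$$\|\overline{ZZ^{\mathsf T}}-I\|\le C\nu^2\zeta,\quad|\overline{Ze}|\le C\nu^3\zeta,\quad|\bar Z|\le C\nu\zeta,\quad|\bar e|\le C\nu^2\zeta,$$
and each component of $F$ has sample variance at most $C\nu^2$.

The sample covariance of $Z$ then has eigenvalues in $[1/2,2]$, which proves part 1. The projection on $V_T$ of a column of $\mathbf E$ has length at most $\sqrt2|\overline{Ze}-\bar Z\bar e|\le C\nu^3\zeta$, which proves part 2. Part 3 follows from $\|\mathbf F\|_F\le C\nu\sqrt h$. ∎

**Lemma 2** *Let $\mathbf F=\Theta+\mathbf E$. Let $V$ be a subspace containing the columns of $\Theta$, with $\|P_V\mathbf E\|_F\le\varepsilon$. For a projection $P$ onto a subspace of $V$, put $\rho(P)=\|(I-P)\Theta\|_F$. Then*
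$$\|(I-P)\mathbf F\|_F^2=\|(I-P_V)\mathbf F\|_F^2+\tilde\rho(P)^2,$$
*where $\tilde\rho(P)\ge0$ and $|\tilde\rho(P)-\rho(P)|\le\varepsilon$. In particular, if $P$ has no larger residual sum of squares than another such projection $P'$, then $\rho(P)\le\rho(P')+2\varepsilon$.*

**Proof of Lemma 2:** Take $\tilde\rho(P)=\|(P_V-P)\mathbf F\|_F$, and note that $(P_V-P)\mathbf F=(I-P)\Theta+(I-P)P_V\mathbf E$. ∎

**Lemma 3** *Let $x_1,\dots,x_p$ be arbitrary vectors, and let $\mathbf F=\Theta+\mathbf E$ with $\mathrm{rank}(\Theta)\le d$. Suppose that $\delta_0\le n\varepsilon$ and that $\|P_B\mathbf E\|\le\varepsilon$ whenever $|B|\le d+Nh$. Define*
$$\mathcal W=\{\Theta c:|c|\le1,\ \Theta c\text{ is a multiple of some }x_j\},\qquad r(B)=\sup_{w\in\mathcal W}\mathrm{dist}(w,V_B).$$
*Then some set on the path satisfies $r(B_i)\le120dh\varepsilon$.*

**Proof of Lemma 3:** Every set used below has size at most $d+Nh$. Fix a nonzero $w=\Theta c\in\mathcal W$, and let it be a multiple of $x_a$.

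*Forward step.* Suppose that $\varrho=\mathrm{dist}(w,V_B)\ge6h\varepsilon$. Since $e_j\in V_{B\cup\{j\}}$, we have $|e_j^{\mathsf T}\mathbf Fc-e_j^{\mathsf T}w|\le\varepsilon$ for every $j$ under consideration. Since $w$ is a multiple of $x_a$, we have $|e_a^{\mathsf T}w|=\varrho$. The vector $\mathbf F^{\mathsf T}e_a$ is a combination of at most $h$ spanner elements, with coefficients bounded by two. Some added index $j$ therefore satisfies
$$|e_j^{\mathsf T}w|\ge\frac{\varrho-\varepsilon}{2h}-\varepsilon\ge\frac{\varrho}{4h}.$$
Hence the step multiplies the squared distance by at most $1-1/(16h^2)$. Forward steps never increase the distance. After $N$ of them, the resulting set $B'$ satisfies
$$r(B')\le\max\{r(B)/(20d),\ 6h\varepsilon\}.\tag{5}$$

*Shrinkage step.* Suppose that $r(B')+2\varepsilon\le\delta$. Since $P_{B'}\Theta$ has rank at most $d$, the truncation error satisfies $\|H-P_{B'}\mathbf F\|\le\varepsilon$. Thus $\|H-P_{B'}\Theta\|\le2\varepsilon$, and $w=Hc+\delta z$ for some $|z|\le1$.

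Let $G=HH^{\mathsf T}+\delta^2I$. The matrix $(H,\delta I)^{\mathsf T}G^{-1}(H,\delta I)$ is an orthogonal projection, so
$$w^{\mathsf T}G^{-1}w\le|c|^2+|z|^2\le2.$$
Put $u_j=\alpha_jx_j$. By (2), $u_j^{\mathsf T}G^{-1}u_j=1$ whenever $x_j\ne0$. It follows that $w=\lambda u_a$ with $|\lambda|\le\sqrt2$. Moreover $G^{-1}\succeq\delta^{-2}(I-\Pi)$, so that $|(I-\Pi)u_j|\le\delta$ for every $j$.

Let $B''$ be the output of the step. Write $\Pi u_a=\sum_{j\in B''}\lambda_j\Pi u_j$ with $|\lambda_j|\le2$. Then $u_a-\sum_j\lambda_ju_j$ is annihilated by $\Pi$, and so has length at most $(2d+1)\delta$. Therefore
$$r(B'')\le\sqrt2(2d+1)\delta\le5d\delta.\tag{6}$$

*Iteration.* We have $|w|=|P_{\{a\}}\Theta c|\le\delta_0+\varepsilon$. If $\delta_0<12h\varepsilon$, the set $B_0$ already satisfies the claim. Otherwise $r(B_0)\le5d\delta_0$.

Suppose that $r(B_{i-1})\le5d\delta_{i-1}$ and $\delta_i\ge12h\varepsilon$. By (5), $r(B')\le\delta_i/2$, so $r(B')+2\varepsilon\le\delta_i$. Then (6) gives $r(B_i)\le5d\delta_i$. The final level is at most $\delta_0/n\le\varepsilon$. Hence the last $i$ with $\delta_i\ge12h\varepsilon$ has $\delta_i<24h\varepsilon$, and this $B_i$ satisfies the claim. ∎

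### Proof of Theorem 1

Work on the event of Lemma 1, and write $\rho(T)=\rho(P_T)$. Let $\mathcal D$ attain (1), and put $K=\mathcal A\setminus\mathcal D$ and $\tilde x_j=(I-P_K)x_j$. The signal in the residual data is
$$\tilde\Theta=\sum_{a\in\mathcal D}\tilde x_a\theta_a^{\mathsf T}.$$
The projection onto the span of $\{\tilde x_j:j\in B\}$ is $P_{K\cup B}-P_K$. The residual data therefore satisfy the conditions of Lemma 3.

For $a\in\mathcal D$, let $c_a$ be the unit vector along the component of $\theta_a$ orthogonal to the other rows in $\mathcal D$. Then $\tilde\Theta c_a=\beta_a\tilde x_a\in\mathcal W$. By Lemma 3, some candidate $T=K\cup B_i$ has $\beta_a\,\mathrm{dist}(x_a,V_T)\le120dh\varepsilon$ for all $a\in\mathcal D$. Consequently
$$\rho(T)\le\sum_{a\in\mathcal D}|\theta_a|\,\mathrm{dist}(x_a,V_T)\le120\gamma dh\varepsilon.$$

Lemma 2, with $V=V_{\mathcal A\cup T\cup\hat{\mathcal A}}$, gives $\rho(\hat{\mathcal A})\le\rho(T)+2\varepsilon$. Hence
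$$\|\mathbf X(\tilde\theta-\theta)\|_F\le\rho(\hat{\mathcal A})+\varepsilon\le123\gamma dh\varepsilon.$$
The columns of $\tilde\theta-\theta$ have at most $2s$ nonzero entries, so part 1 of Lemma 1 yields (3). Part (b) follows because $|\hat{\mathcal A}|\le s$. ∎

For the penalized version, replace $s$ in the definition of $m$ by its upper bound, and assume the condition in (b). Then $\mathcal A$ is among the pooled candidates, and we claim that it is selected whenever $\varepsilon^2<\lambda<\Delta/(4s)$. By Lemma 2, every candidate satisfies
$$\mathrm{RSS}(T)-\mathrm{RSS}(\mathcal A)\ge\{\rho(T)-\varepsilon\}_+^2-\varepsilon^2.$$
This exceeds $-\lambda$, which excludes $|T|>s$. If $|T|\le s$ and $T\ne\mathcal A$, then $\rho(T)^2\ge\Delta/2\ge16\varepsilon^2$. The difference is then at least $\Delta/4>\lambda s$, which excludes $T$.

### Proof of Theorem 2

Constants may now depend on $q,s$ and $h$. Condition on the predictors, and let $\Theta$ be the conditional mean of $\mathbf F$. The rows of $\sqrt n\,\mathbf E$ are then independent, centered and bounded. Let $W_T\subseteq\mathbb R^n$ be the space of vectors that are constant on the cells of $X_T$.

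Consider the spaces $V_B$ with $|B|\le h+Nh$ and $W_T$ with $|T|\le3s$. They have bounded dimension, and there are at most $p^C$ of them. By Hoeffding's inequality on nets, with probability at least $1-e^{-t}/2$ the projection of $\mathbf E$ on each has Frobenius norm at most $\varepsilon$, where $\varepsilon^2=C(\log p+t)/n$. We may take $C$ large enough that $\delta_0=2\le n\varepsilon$.

By (C3), $\beta x_a\in\mathcal W$ for all $a\in\mathcal A$. Lemma 3 gives a set $B$ on the path, with $|B|\le h$, such that
$$\mathrm{dist}(x_a,V_B)\le\chi:=120h^2\varepsilon/\beta\qquad(a\in\mathcal A).$$
Round the fitted values of $X_a$ to the nearest category. The result is a function of $X_B$ that is wrong on at most a fraction $4\chi^2$ of the sample, and the most frequent value rule does at least as well. The predictor $j(a)$ kept from the group of $a$ has the same rule and no more errors. Thus $X_{j(a)}$ and $X_a$ disagree on at most a fraction $8\chi^2$ of the sample.

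Let $T=\{j(a):a\in\mathcal A\}$, and let $\rho^*(T)$ be the Frobenius distance from $\Theta$ to the matrices with columns in $W_T$. Substituting $X_{j(a)}$ for $X_a$ in $Q(X_{\mathcal A})$ changes at most a fraction $8s\chi^2$ of the rows, each by a squared length of at most two. Hence $\rho^*(T)^2\le16s\chi^2$. Lemma 2, with $V=W_{\mathcal A\cup T\cup\hat{\mathcal A}}$, gives
$$\rho^*(\hat{\mathcal A})\le4\sqrt s\,\chi+2\varepsilon.$$

It remains to pass to the population. Put $u=C(\log p+t)$. By the multiplicative Chernoff bound, with probability at least $1-e^{-t}/2$, every cell defined by at most $2s$ predictors has probability at most twice its sample frequency plus $8u/n$. Let $\hat g(X_{\hat{\mathcal A}})$ be the within-cell sample mean of $Q(X_{\mathcal A})$, taken to be any probability vector on empty cells. For a new observation $X$,
$$D^*(\hat{\mathcal A})\le\mathrm E|Q(X_{\mathcal A})-\hat g(X_{\hat{\mathcal A}})|^2\le2\rho^*(\hat{\mathcal A})^2+16q^{2s}u/n.$$
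This proves the bound.

For each $B_i$, the rules and groups are computed in $O(np)$ operations. There are at most $q^{q^h}$ groups, so the candidates are compared in $O(n)$ operations. ∎

### Proof of Theorem 3

Assume $\xi<1$. Put $L=2/\omega$, and let $\delta\le\omega/24$ be a constant to be chosen below. Apply Lemma 1 with $m=2s$ and $t=\log p$. By taking $n$ to be a large multiple of $\log p$, we can make $\varepsilon$ as small a constant as we wish. Put $u_j=x_j/|x_j|$.

*Step 1: estimating $\Theta$.* The convex set
$$\mathcal K=\Big\{\sum_ju_jb_j^{\mathsf T}:\sum_j|b_j|\le L\Big\}$$
contains $\Theta$ and has diameter at most $2L$. After $R$ Frank–Wolfe iterations, each costing $O(np)$, we obtain $H\in\mathcal K$ that minimizes $\|\mathbf F-H\|_F^2$ over $\mathcal K$ to within $16L^2/R$ (Jaggi, 2013, Theorem 1). Comparison with $\Theta$ gives
$$\|H-\Theta\|_F^2\le2\langle\mathbf E,H-\Theta\rangle+16L^2/R\le4L\varepsilon+16L^2/R.$$
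Choose the constants $R$ and $\varepsilon$ so that $\|H-\Theta\|_F\le\delta$.

*Step 2: reduction to close pairs.* The minimal vectors span $\mathrm{Span}(\theta)$, by induction on support size, so their supports cover $\mathcal A$. Each such support $S$ has size at most $k$. Otherwise the vectors of $\mathrm{Span}(\theta)$ vanishing on $\mathcal A\setminus S$ would form a space of dimension at least two, and a nonzero one would also vanish at a point of $S$.

For each $\ell\le k$, let $\bar c$ range over a $\delta/L$-net of the unit sphere of $\mathbb R^h$. Let $\bar b$ range over a $\delta$-net, in the $\ell_1$ norm, of the $\ell_1$ ball of radius $L$ in $\mathbb R^\ell$. The number of choices is bounded. For each choice, we search for one tuple $(j_1,\dots,j_\ell)$ such that
$$\Big|H\bar c-\sum_{i=1}^\ell\bar b_iu_{j_i}\Big|\le\omega/2.\tag{7}$$

Suppose that $\theta c$ is minimal with support $S$ of size $\ell$, where $c$ is a unit vector in the row space. For suitable net points, $|H\bar c-\Theta c|\le2\delta$, and a tuple listing $S$ makes the left side of (7) at most $3\delta$. Conversely, for these net points, let a solution of (7) have index set $T$. Then
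$$\mathrm{dist}(\Theta c,V_T)\le\omega/2+2\delta<\omega/\sqrt2.$$
By Lemma 1 and the definition of $\mathcal M(\omega)$, this forces $T=S$.

*Step 3: the search.* Split the sum in (7) in the middle. This gives two families of at most $M=p^{\lceil k/2\rceil}$ vectors each, and we seek a close pair with one member from each family. We use the hash functions of Datar, Immorlica, Indyk, and Mirrokni (2004),
$$v\mapsto\lfloor4g^{\mathsf T}v/\omega+U\rfloor,$$
where $g$ is standard normal and $U$ is uniform on $[0,1]$. A pair at distance at most $3\delta$ is separated with probability at most $12\delta/\omega$. A pair at distance above $\omega/2$ collides with probability at most $\Pr(|N(0,1)|<1/2)<1/2$.

Concatenate $\lceil3\log_2M\rceil$ independent hashes, sort, and test one colliding pair against (7). The probability that any pair at distance above $\omega/2$ collides is at most $1/M$. If $\delta$ is small enough in terms of $\omega,k$ and $\xi$, the close pair collides with probability at least $p^{-\xi/4}$. A trial thus succeeds with probability at least $p^{-\xi/4}-1/p$. With $\lceil p^{\xi/2}\rceil$ trials for each choice of net points, all minimal supports are found with probability tending to one. The time used is $O(Mp^\xi)$.

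*Step 4: selection.* The tuples found involve a bounded number of predictors, including all of $\mathcal A$. For each $s$-subset $T$ of these predictors, compute the distance from $H$ to the part of $\mathcal K$ that uses only $T$. It is at most $\delta$ for $T=\mathcal A$, and at least $\omega/\sqrt2-\delta$ otherwise. This identifies $\mathcal A$.

No matrix is inverted in these steps, and each tolerates numerical errors that are a small power of $1/p$. Words of $O(\log p)$ bits therefore suffice. ∎

### Proof of Theorem 4

In both constructions $X$ is normal and $\zeta=\eta^{\mathsf T}X\sim N(0,I_d)$. The first column of $\eta$ involves $k$ predictors. The indices $\zeta_2,\dots,\zeta_d$ are themselves predictors, independent of all the others. The response takes values in $\{0,\dots,d\}$, with
$$\pi_i=\Pr(Y=i|X)=\frac{e^{\zeta_i}}{1+\sum_je^{\zeta_j}},\qquad i=1,\dots,d.$$
The vector $F$ lists the indicators of the categories $1,\dots,d$. If $h>d$, we pad it with zeros, which play no role.

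By Stein's identity, $\theta=\eta\Gamma$ with $\Gamma=\mathrm E\{\mathrm{diag}(\pi)-\pi\pi^{\mathsf T}\}$. This matrix is positive definite and depends only on $d$. Hence $\mathrm{Span}(\theta)=\mathrm{Span}(\eta)=\mathcal S_{Y|X}$, and $\nu$ and $\gamma$ depend only on $d$. Let $g$ be the smallest eigenvalue of $\Gamma$. Then
$$D(T)\ge g^2\sum_{i=1}^d\mathrm{Var}(\zeta_i|X_T).\tag{8}$$

*Part (a).* Put $c_0=g^2/k$, $\kappa=\Delta_0/c_0$ and $p'=p-s+1$. For $j\le p'$, let $X_j=\sqrt{1-\kappa}\,G+\sqrt\kappa\,e_j$. Let the other predictors be $W_2,\dots,W_k,\zeta_2,\dots,\zeta_d$. Here $G$, the $e_j$ and these other predictors are independent standard normal variables. Under the $j$th hypothesis,
$$\zeta_1=(X_j+W_2+\dots+W_k)/\sqrt k.$$

A wrong set of size at most $s$ either omits one of the last $s-1$ predictors, or contains at most one other predictor, which is not $X_j$. In both cases (8) gives $D(T)\ge g^2\kappa/k=\Delta_0$.

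Changing $\zeta_1$ by $u$ changes the law of $Y$ by at most $u^2/8$ in Kullback–Leibler divergence. Two hypotheses therefore have divergence at most $\kappa/4$ per observation. Since $n\kappa\le\log p'$ and $p'\ge16$, Fano's inequality bounds the maximal error probability below by
$$1-\frac{n\kappa/4+\log2}{\log p'}\ge\frac12.$$

*Part (b).* Assume $\xi<1$. Suppose that for every $\omega$ there is a selector of the kind excluded in (b). We use one of them to solve a $k$-SUM instance with sets $L_1,\dots,L_k$, where $M$ is large. Every proposed solution will be checked directly, so only instances that have a solution need attention.

*Step 1: isolating a solution.* Following Valiant and Vazirani (1986), choose $t_i$ uniformly from $\{1,\dots,\lceil\log_2M\rceil+1\}$, and keep each element of $L_i$ independently with probability $2^{-t_i}$. Do this for $i=1,\dots,k$ in turn.

Suppose that solutions remain and that they all share their first $i-1$ entries. Let $w$ be the number of possible $i$th entries. With probability at least $c/\log M$, for a constant $c>0$, we have $2w\le2^{t_i}<4w$. Exactly one of these entries then survives with probability at least $1/8$. Thus exactly one solution $z^*$ remains with probability at least $(c/(8\log M))^k$.

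*Step 2: creating a fixed margin.* Choose a prime $P\in(kM^{2k},2kM^{2k}]$, and put
$$l=\Big\lceil\frac{\xi\log M}{2\log k}\Big\rceil,\qquad a_0=\frac{k^{-4(k+1)/\xi}}{20}.$$
Draw $r_1,\dots,r_l$ independently and uniformly modulo $P$. Define $\phi(z)\in[0,1)^l$ to have coordinates $(r_jz\bmod P)/P$.

For a solution, $\sum_i\phi(z_i)\in\{0,\dots,k-1\}^l$. For any other tuple, the coordinates of this sum modulo one are independent and uniform on the multiples of $1/P$. Each lies within $2a_0$ of an integer with probability at most $5a_0$. If the sum lies within $a_0\sqrt l$ of $\mathbb Z^l$, then at least half its coordinates are that close to an integer. This has probability at most
$$2^l(5a_0)^{l/2}=(20a_0)^{l/2}\le M^{-k-1}.$$
Hence, with probability at least $1-1/M$, every tuple that is not a solution satisfies
$$\mathrm{dist}\Big(\sum_i\phi(z_i),\ \mathbb Z^l\Big)\ge a_0\sqrt l.\tag{9}$$

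*Step 3: simulating a regression.* We try every $v\in\{0,\dots,k-1\}^l$, much as carries are enumerated by Abboud, Lewi, and Williams (2014). There are at most $kM^{\xi/2}$ such vectors. Take $p=kM+d-1$ and $\tau=p^{-k}$. From independent standard normal $G_1,\dots,G_k$, $G'\in\mathbb R^l$ and $e_{iz}$, form the predictors
$$X_{iz}=G_i+l^{-1/2}\phi(z)^{\mathsf T}G'+\tau e_{iz}$$
for the retained $z\in L_i$. Add $\zeta_2,\dots,\zeta_d$, and enough independent standard normal predictors to reach a total of $p$. The covariance matrix is nonsingular. Generate $Y$ from the logit model with first index $Z/\sigma$, where
$$Z=\sum_iG_i+l^{-1/2}v^{\mathsf T}G',\qquad\sigma^2=k+|v|^2/l+k\tau^2\in[k,4k^2].$$

Suppose that Steps 1 and 2 succeed and that $v=\sum_i\phi(z_i^*)$. Then
$$Z^*=\sum_iX_{iz_i^*}=Z+\tau\sum_ie_{iz_i^*}$$
has variance $\sigma^2$. Call the regression with $\zeta_1=Z^*/\sigma$ the *target*. A simulated observation differs in total variation from a target observation by at most $\mathrm E|Z-Z^*|/\sigma\le\tau$. The selector reads $o(p^k)$ observations, so its output distributions in the two cases differ by $o(1)$.

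Each entry can be simulated in time polynomial in $\log p$. Indeed, the predictors have bounded marginal densities, so a large enough multiple of $\log p$ bits reproduces all the rounded entries and all the responses with probability $1-o(1)$.

*Step 4: the margins of the target.* Let $T$ have size at most $k$ and differ from the set of predictors given by $z^*$. If $T$ contains no predictor from some $L_i$, then $G_i$ is independent of $X_T$, and $\mathrm{Var}(Z^*|X_T)\ge1$. Otherwise $T$ corresponds to a tuple $z$ that is not a solution. For any coefficients $b_i$,
$$\mathrm{Var}\Big(Z^*-\sum_ib_iX_{iz_i}\Big)\ge\sum_i(1-b_i)^2+l^{-1}\Big|v-\sum_ib_i\phi(z_i)\Big|^2=:R_1^2+R_2^2.$$
Since $|\phi(z)|\le\sqrt l$, inequality (9) gives $a_0\le\sqrt k\,R_1+R_2$. Therefore $R_1^2+R_2^2\ge a_0^2/(k+1)$. In both cases,
$$\mathrm{Var}(\zeta_1|X_T)\ge\frac{a_0^2}{4k^2(k+1)}.\tag{10}$$

For $i\ge2$, a set that omits $\zeta_i$ leaves it with conditional variance one. A wrong set of size at most $s$ either omits some such $\zeta_i$, or contains at most $k$ other predictors, to which (10) applies. Thus (8) bounds $\Delta$ below.

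The minimal vectors are the multiples of the columns of $\eta$. If $|c|=1$ and $\theta c=\eta\Gamma c$ is such a multiple, the multiplier has absolute value at least $g$. The same variance bounds therefore give the second property of $\mathcal M(\omega)$.

Finally, rescale the predictors to unit variance. Their known variances lie in $[1,3]$, so $\sum_a|\theta_a|$ stays bounded, and the margins are unchanged. The target belongs to $\mathcal M(\omega)$ for some $\omega$ depending only on $s,d$ and $\xi$.

*Step 5: conclusion.* For every $v$, run the selector for this $\omega$, stop it at its time limit, and check whether its output contains a solution. Repeat the whole construction $O(\log^kM)$ times. This solves $k$-SUM with probability at least $2/3$, in time $M^{\lceil k/2\rceil-\xi/2}$ times a power of $\log M$, which contradicts the hypothesis. ∎
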